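# Pseudomonotone multivalued variational inequalities with few calls to the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often the feasible set $C$ must be accessed to solve a multivalued variational inequality in a real Hilbert space. The cost mapping is pseudomonotone and upper hemicontinuous, with convex weakly compact values, on a known bounded closed convex set containing $C$. We seek a point with infeasibility at most $\delta$ that satisfies the inequality on all of $C$. If exact solutions of auxiliary problems on explicit ellipsoids are not charged, then $O(\delta^{-7/4}\log(1/\delta))$ projections onto $C$ suffice. If $C$ is cut out by a linear equation, then $O(1/\delta)$ products with the operator and its adjoint suffice. The latter order is optimal for deterministic methods. For mappings that are pseudomonotone and Lipschitz continuous on the whole space, polynomially many evaluations replace the exact auxiliary solutions, at the price of two logarithmic factors and a tolerance $\delta$ in the inequality.

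**Keywords:** multivalued variational inequality, pseudomonotone mapping, projection method, oracle complexity.

## 1 INTRODUCTION

Throughout, $H$ is a real Hilbert space, $X\subset H$ is closed and convex with diameter at most $1$, and $C\subset X$ is nonempty, closed and convex. Given $F:X\to2^H$, consider the problem

$$\text{find } x\in C,\ u\in F(x)\ \text{ with }\ \langle u,z-x\rangle\ge0\quad\forall z\in C.\tag{MVI}$$

The set $X$ is known; it may be a ball. The set $C$ is reached through *calls* of one of two kinds.

- **Model P.** The set $C$ is arbitrary. A call returns a metric projection $P_C(x)$.
- **Model L.** Here $C=\{x\in X:Ax=b\}$, where $A:H\to H'$ is a linear operator between Hilbert spaces, $\|A\|\le1$, and $b$ is known. A call returns $Ax$ or $A^*y$.

In both cases $C=\{x\in X:Ax\in Q\}$, with $A=I$, $Q=C$ in Model P and $Q=\{b\}$ in Model L. Put $\nu(x)=\operatorname{dist}(Ax,Q)$. For $0<\delta\le1/2$, a *$\delta$-solution* is a pair $x\in X$, $u\in F(x)$ such that

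$$\nu(x)\le\delta,\qquad \langle u,z-x\rangle\ge0\quad\forall z\in C.$$

Much work on (MVI) aims to save projections. Korpelevich's method [10] uses two per iteration. The methods in [3, 5, 9] use one, as does the algorithm of [1], which is our starting point. The total cost, however, also depends on the number of iterations. For pseudomonotone Lipschitz mappings, the best dimension-free total known to us is $O(\delta^{-2})$ projections for a gap of size $\delta$; see Dang and Lan [6]. Cutting-plane bounds [2] depend on the dimension.

For monotone Lipschitz mappings the total is $O(1/\delta)$ [15]. In the convex and monotone settings it is also known how to count an expensive oracle separately from the cost mapping [12, 18]. Those arguments add penalties to $F$ or average monotonicity inequalities. Neither operation is available for pseudomonotone mappings.

We show that fewer calls suffice when $F$ is pseudomonotone on the surrounding set $X$. This hypothesis is made in [1], with $H$ in place of $X$, and is not needed in [6]. We prove the following results.

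1. Suppose that $F$ is pseudomonotone and upper hemicontinuous on $X$, with convex weakly compact values. A $\delta$-solution can be found with $O(\delta^{-7/4}\log(1/\delta))$ calls in Model P and $O(1/\delta)$ calls in Model L (Theorem 3.4). The algorithm solves variational inequalities on intersections of $X$ with explicit ellipsoids exactly. These subproblems use no calls.
2. In both models a deterministic method needs $\Omega(1/\delta)$ calls in sufficiently high dimension (Theorem 3.5). In Model L this holds already for finding $x\in X$ with $\nu(x)\le\delta$. Thus the whole variational inequality has the same worst-case order of calls as approximate feasibility alone.
3. Suppose that $F$ is pseudomonotone and Lipschitz continuous on $H$, as in [1]. Then polynomially many evaluations of $F$ replace the exact subproblems. The number of calls grows by a factor $O(\log^2(1/\delta))$, and the inequality holds with tolerance $\delta$ (Theorem 4.2).

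Computations involving neither $F$ nor calls are not charged. All constants in $O(\cdot)$ are absolute.

Pseudomonotonicity yields only an alternative between a primal and a dual inequality, and an algorithm cannot tell which one holds. Our updates make progress in either case.

Section 2 establishes this alternative and collects auxiliary facts. Section 3 gives the algorithm and the lower bound. Section 4 treats Lipschitz mappings.

## 2 PRELIMINARIES

**Definition 2.1.** Let $F$ have nonempty, convex, weakly compact values. It is called

(i) *pseudomonotone* if $\langle u,z-x\rangle\ge0$ for some $u\in F(x)$ implies $\langle v,z-x\rangle\ge0$ for all $v\in F(z)$;

(ii) *upper hemicontinuous* if, for all $x,z$, the function $s\mapsto\max\{\langle u,z-x\rangle:u\in F(x+s(z-x))\}$ on $[0,1]$ is upper semicontinuous at $0$.

In this section $F$ has both properties on $X$. Write $S(K)$ for the set of points solving (MVI) with $K$ in place of $C$, and put $Y=S(X)$. The first lemma is classical; see [20].

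**Lemma 2.2.** *If $K\subset X$ is nonempty, closed and convex, then so is $S(K)$, and*

$$S(K)=\{x\in K:\langle v,z-x\rangle\ge0\ \ \forall z\in K,\ v\in F(z)\}.$$

*Proof.* Pseudomonotonicity gives one inclusion. If $x$ lies in the right side, testing at $x+s(z-x)$ and letting $s\downarrow0$ gives $\max_{u\in F(x)}\langle u,z-x\rangle\ge0$. The minimax theorem yields $x\in S(K)$.

The sets $D(z)=\{x\in K:\langle v,z-x\rangle\ge0\ \forall v\in F(z)\}$ are convex and weakly compact. If $x\in\operatorname{conv}\{z_i\}$ and $u\in F(x)$, then $\langle u,z_i-x\rangle\ge0$ for some $i$, so $x\in D(z_i)$. The Fan–KKM lemma gives a common point. ∎

In particular, weak cluster points of $\delta$-solutions, as $\delta\to0$, solve (MVI).

Let $h:H\to\mathbb R$ be strongly convex with Lipschitz gradient. Denote its tangent at $x$ by

$$h[x](z)=h(x)+\langle\nabla h(x),z-x\rangle .$$

**Definition 2.3.** Put $K_h=\{x\in X:h(x)\le\max(0,\min_Xh)\}$. We denote by $x(h)$ the minimizer of $h$ on $S(K_h)$.

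For quadratic $h$, the set $K_h$ is the intersection of $X$ with an ellipsoid. The point $x(h)$ is then the solution nearest to the center, in the norm of the ellipsoid.

**Lemma 2.4.** *The point $x=x(h)$ satisfies $h[x]\ge h(x)$ on $Y$. Moreover, at least one of the following holds:*

(a) *$h(x)\ge0$, and $h[x]\ge h(x)$ on $X$;*

(b) *$h(x)\le0$ and $x\in Y$;*

(c) *$h(x)=0$, and some $u\in F(x)$ satisfies $\langle u,z-x\rangle>0$ for all $z\in X$ with $h[x](z)<0$.*

*Proof.* If $\min_Xh\ge0$, then $x$ minimizes $h$ on $X$, and (a) holds. Otherwise $K_h=X\cap\{h\le0\}$.

Suppose $x\in Y$. Since $Y\cap K_h\subset S(K_h)$, the point $x$ minimizes $h$ on the convex set $Y$. This gives (b) and the first assertion.

Suppose $x\notin Y$, and let $(x,u)$ solve the problem on $K_h$. No $z\in X$ with $h(z)<0$ satisfies $\langle u,z-x\rangle=0$. Indeed, such a $z$ would minimize $\langle u,\cdot\rangle$ on $X$ locally, hence globally, and we would have $x\in Y$. In particular $h(x)=0$. If $z\in X$ and $h[x](z)<0$, then $h(x+s(z-x))<0$ for small $s>0$, which proves (c). Finally, $\langle u,z-x\rangle\le0$ for $z\in Y$ by Lemma 2.2, so $h[x]\ge0$ on $Y$. ∎

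The next lemma is a form of Samuelson's weak axiom of revealed preference.

**Lemma 2.5.** *If $x=x(h)$ and $x'=x(g)$, then $g[x'](x)\ge h(x)$ or $h[x](x')\ge g(x')$.*

*Proof.* Suppose both fail. By symmetry, assume $h(x)\ge g(x')$. Then $h[x](x')<h(x)$, so (a) fails for $x$, and $x'\notin Y$. Lemma 2.4 gives $h(x)\le0\le g(x')$, so both values are zero. We may now exchange the roles of the two points. It follows that both satisfy (c). Hence $\langle u,x'-x\rangle>0$ and $\langle u',x-x'\rangle>0$ for some $u\in F(x)$, $u'\in F(x')$. This contradicts pseudomonotonicity. ∎

The function $\psi(t)=\min\{t,\ t/40,\ 1/40\}$ is concave, nondecreasing and $1$-Lipschitz.

**Lemma 2.6.** *If a real random variable $t$ has a log-concave law and mean zero, then $\mathbb Ee^{\psi(t)}\le1$.*

*Proof.* We may assume $m=\mathbb Et_+=\mathbb Et_->0$. The distribution function $D$ of $t$ is log-concave, and $D(0)\ge1/e$ by Grünbaum's inequality; see [13, Section 5].

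If $D(-m/2)<e^{-2}$, log-concavity gives $D(-sm/2)\le e^{-s}$ for $s\ge1$. Then $m=\int_{-\infty}^0D\le\frac m2(1+e^{-1})$, which is impossible. Since $e^{\psi(t)}-1\le\min(t,1)/20$ for $t\ge0$, we obtain

$$\mathbb Ee^{\psi(t)}-1\le\tfrac1{20}\min(m,1)-e^{-2}(1-e^{-m/2}).$$

This is nonpositive because $e^{-2}(1-e^{-1/2})>1/20$. ∎

**Lemma 2.7.** *Let $f$ be a known quadratic function with $mI\preceq\nabla^2f\preceq\Lambda I$, where $0<m\le\Lambda\le2$, and let $0<\zeta<1$. With $O\big(\sqrt{\Lambda/m}\,\log\frac{2\Lambda}{m\zeta}\big)$ projections one can find $w\in C$ such that $\langle\nabla f(w),w'-w\rangle\ge-\zeta$ for all $w'\in C$.*

*Proof.* One projected gradient step of size $1/\Lambda$ from a point of $C$ has objective error at most $\Lambda/2$. After $n$ further steps of Nesterov's accelerated projected method, the error is at most $\Lambda(1-\sqrt{m/\Lambda})^n$ [17, Section 2.2]. This gives a point $\tilde w$ within $\zeta/4$ of the minimizer. Put $w=P_C(\tilde w-\nabla f(\tilde w)/\Lambda)$. Then $\|w-\tilde w\|\le\zeta/2$, and the projection inequality gives $\langle\nabla f(w),w'-w\rangle\ge-\Lambda\|w-\tilde w\|$. ∎

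## 3 ELLIPSOIDAL MODEL ALGORITHM

We work under the following conditions.

**A1.** $F$ is pseudomonotone on $X$.

**A2.** $F$ is upper hemicontinuous on $X$, with nonempty, convex, weakly compact values.

For $0<\mu\le1$, $p\in H$, $q\in H'$ and $c\in\mathbb R$, put

$$R(x,y)=\tfrac\mu2\|x-p\|^2-\tfrac\mu2\|y-q\|^2-c,$$

$$\Phi(x,y)=\min_{w\in Q}\langle y,Ax-w\rangle+R(x,y),\qquad h(x)=\max_y\Phi(x,y).\tag{1}$$

The maximizer is $y(x)=q+(Ax-w(x))/\mu$, where $w(x)=P_Q(Ax+\mu q)$. It is an outer normal to $Q$ at $w(x)$. The function $h$ is $\mu$-strongly convex, and its gradient $A^*y(x)+\mu(x-p)$ is $(\mu+1/\mu)$-Lipschitz. Two calls give $h(x)$ and $\nabla h(x)$.

Set $x^*=x(h)$, $y^*=y(x^*)$ and $w^*=w(x^*)$. We call $z^*=(x^*,y^*)$ the *target* of $R$. Expanding the squares gives

$$h[x^*](x)=\Phi(x,y^*)-\tfrac\mu2\|x-x^*\|^2,\tag{2}$$

$$\Phi(x^*,y)\le\langle y,Ax^*-w^*\rangle+R(x^*,y)=h(x^*)-\tfrac\mu2\|y-y^*\|^2.\tag{3}$$

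A point $x\in X$ is an *$\eta$-response* to a strongly convex quadratic $g$ if

$$\text{(I)}\quad g[x](x^*)\ge h(x^*)-\eta\qquad\text{or}\qquad\text{(II)}\quad h[x^*](x)\ge g(x)-\eta .$$

By Lemma 2.5, $x(g)$ is a $0$-response, although it is computed without knowing $h$.

Each procedure below receives $R$, a radius $r\in(0,2]$ and a point $\hat z=(\hat x,\hat y)$. Fix

$$\varepsilon=10^{-8},\qquad\zeta=\varepsilon\mu r^2.$$

The first procedure is a Krylov method, in the spirit of the Lanczos method for trust regions [7].

**Procedure L.** Put $V_0=\operatorname{span}\{\hat x\}$, $W_0=\operatorname{span}\{\hat y,b,q,A\hat x\}$ and $n=\lceil512/\mu\rceil$. For $k=0,\dots,n-1$ do the following.

*Step 1.* Define
$$\Phi_k(x,y)=\langle y,P_{W_k}Ax-b\rangle+R(x,y)+\tfrac12\operatorname{dist}(x,V_k)^2.$$
Take a $\zeta$-response $x^k$ to $g_k=\max_y\Phi_k(\cdot,y)$.

*Step 2.* Set $y^k=q+(P_{W_k}Ax^k-b)/\mu$, $V_{k+1}=V_k+\mathbb Rx^k$ and $W_{k+1}=W_k+\mathbb RAx^k$.

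Return the average of the points $z^k=(x^k,y^k)$.

The operator $P_{W_k}A$ is known once $A^*$ is known on $W_k$. Thus the initialization takes five calls, and each iteration takes two.

The second procedure combines rank-one changes of metric, as in Shor's space dilation, with a weighted form of the center-of-gravity method of Levin and Newman. For a positive definite operator $B$, write
$$E_B(a)=\frac{Ba\otimes Ba}{\langle Ba,a\rangle},\qquad E_B(0)=0.$$
Then $0\preceq E_B(a)\preceq B$.

**Procedure P.** Put $\hat w=\hat x-\mu(\hat y-q)$, $B_0=\sqrt\mu\,I$, $m_0=\varepsilon\mu+\sqrt\mu$, $s^2=\varepsilon^2\mu r^2$ and $n=\lceil\varepsilon^{-4}\mu^{-3/2}\rceil$. Write $M_k=\varepsilon\mu I+B_k$ and $\|v\|_k^2=\langle M_kv,v\rangle$. For $k=0,\dots,n-1$ do the following.

*Step 1.* Let $y^k$ be the mean of the probability measure on $\hat y+\operatorname{span}\{d^j:j<k\}$ with density proportional to
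$$\exp\Big(-\frac{\|y-\hat y\|^2}{2s^2m_0}+\sum_{j<k}\psi(t_j(y))\Big).$$

*Step 2.* Using Lemma 2.7, find $w^k\in C$ such that $e^k=w^k-\hat w$ satisfies
$$\langle y^k-M_ke^k,w-w^k\rangle\le\zeta\qquad\forall w\in C.$$

*Step 3.* Take a $\zeta$-response $x^k$ to
$$g_k(x)=\langle y^k,x-w^k\rangle+R(x,y^k)+\tfrac12\|x-\hat x\|_k^2+\tfrac12\|e^k\|_k^2-4\zeta .$$

*Step 4.* Set $a^k=x^k-\hat x$ and
$$d^k=x^k-w^k-\mu(y^k-q)=a^k-e^k-\mu(y^k-\hat y),$$
$$G_k=\mu r^2+\mu\|y^k-\hat y\|^2+\|a^k\|_k^2+\|e^k\|_k^2,\qquad t_k(y)=\frac{\langle d^k,y-y^k\rangle}{G_k},$$
$$B_{k+1}=B_k-\varepsilon E_{B_k}(a^k)-\varepsilon E_{B_k}(e^k).$$

Return a point $z^k=(x^k,y^k)$ such that $\|z^j-z^k\|\le r/24$ for more than $n/2$ indices $j$. If there is none, return $z^0$.

The main algorithm adapts the recursive regularization of Allen-Zhu [4]. Below, $\Phi_j$, $h_j$ and $z_j^*$ denote the functions (1) and the target of $R_j$.

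**Algorithm 3.1.** Let $J$ be the least integer with $5\cdot2^{-J}\le\delta$. Put $\mu_j=2^{j-J}$ and $r_j=2\cdot8^{-j}$. Choose $\hat x_0\in X$, and set $\hat z_0=(\hat x_0,0)$ and
$$R_0(x,y)=\tfrac{\mu_0}2\big(\|x-\hat x_0\|^2-\|y\|^2\big)-2\mu_0.$$

*Step 1.* For $j=0,\dots,J-1$, apply the appropriate procedure to $(R_j,r_j,\hat z_j)$, using the responses $x(g_k)$. Call its output $\hat z_{j+1}=(\hat x_{j+1},\hat y_{j+1})$, and set
$$R_{j+1}=R_j+\tfrac{\mu_j}2\big(\|x-\hat x_{j+1}\|^2-\|y-\hat y_{j+1}\|^2\big).$$

*Step 2.* Put $g(x)=h_J[\hat x_J](x)+\|x-\hat x_J\|^2$. Return $\bar x=x(g)$, together with $\bar u\in F(\bar x)$ such that $(\bar x,\bar u)$ solves the problem on $K_g$.

Completing squares shows that $R_j$ has the required form, with $\mu=\mu_j$.

**Lemma 3.1.** *If $\|\hat z-z^*\|\le r$, then Procedure L returns a point within $r/16$ of $z^*$. It uses $O(1/\mu)$ calls.*

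*Proof.* Fix $k$. Let $\xi$ and $e$ be the components of $x^*$ and $x^k$ orthogonal to $V_k$. Let $\omega$ be the component of $y^*$ orthogonal to $W_k$. Note that $AV_k\subset W_k$, and that $y^k\in W_k$ maximizes the procedure's function $\Phi_k(x^k,\cdot)$.

Suppose (I) holds. We have
$$g_k[x^k](x^*)=\Phi(x^*,y^k)+\tfrac12\|\xi\|^2-\tfrac12\|\xi-e\|^2-\tfrac\mu2\|x^k-x^*\|^2 .$$
Since $\operatorname{dist}(x^*,V_{k+1})\le\|\xi-e\|$, inequality (3) gives
$$\mu\|z^k-z^*\|^2\le\operatorname{dist}(x^*,V_k)^2-\operatorname{dist}(x^*,V_{k+1})^2+2\zeta.$$

Suppose (II) holds. We have $g_k(x^k)=\Phi_k(x^k,y^*)+\frac\mu2\|y^k-y^*\|^2$. By (2),
$$\tfrac\mu2\|z^k-z^*\|^2-\zeta\le(\Phi-\Phi_k)(x^k,y^*)=\langle\omega,Ae\rangle-\tfrac12\|e\|^2.$$
Since $Ae\in W_{k+1}$ and $\|A\|\le1$, the right side is at most $\frac12\|P_{W_{k+1}}\omega\|^2$. Hence
$$\mu\|z^k-z^*\|^2\le\operatorname{dist}(y^*,W_k)^2-\operatorname{dist}(y^*,W_{k+1})^2+2\zeta.$$

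Both distances are nonincreasing, and initially their squares sum to at most $r^2$. Therefore
$$\frac1n\sum_k\|z^k-z^*\|^2\le\frac{r^2}{\mu n}+2\varepsilon r^2\le\frac{r^2}{256}.$$
Convexity of the squared norm completes the proof. ∎

**Lemma 3.2.** *If $\|\hat z-z^*\|\le r$, then Procedure P returns a point within $r/16$ of $z^*$. It uses $O\big(\mu^{-7/4}\log\frac4{\mu r}\big)$ calls.*

*Proof.* We have $(1-2\varepsilon)B_k\preceq B_{k+1}\preceq B_k$, so $\varepsilon\mu I\preceq M_k\preceq2\sqrt\mu\,I$. Step 2 applies Lemma 2.7 to $f(w)=\frac12\|w-\hat w\|_k^2-\langle y^k,w\rangle$. It takes $O(\mu^{-1/4}\log\frac4{\mu r})$ calls, which gives the count.

Put $a^*=x^*-\hat x$ and $e^*=w^*-\hat w=a^*-\mu(y^*-\hat y)$. Then $\|a^*\|^2+\|e^*\|^2\le3r^2$. Call $k$ *exceptional* if (II) fails for $x^k$, and *far* if $\|z^k-z^*\|>r/48$.

*Few indices are exceptional.* For such an index, (I) holds. By (3) and Step 2 with $w=w^*$,
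$$g_k[x^k](x^*)\le h(x^*)+\big(\langle M_ka^k,a^*\rangle-\tfrac12\|a^k\|_k^2\big)+\big(\langle M_ke^k,e^*\rangle-\tfrac12\|e^k\|_k^2\big)-3\zeta.$$
Thus the two brackets sum to at least $2\zeta$. The part $\varepsilon\mu I$ of $M_k$ contributes at most $\frac32\zeta$ to this sum. For the other part, use
$$\langle Ba,a^*\rangle-\tfrac12\langle Ba,a\rangle\le\tfrac12\langle E_B(a)a^*,a^*\rangle.$$
We obtain $\langle E_{B_k}(a^k)a^*,a^*\rangle+\langle E_{B_k}(e^k)e^*,e^*\rangle\ge\zeta$.

The nonnegative quantity $\langle B_ka^*,a^*\rangle+\langle B_ke^*,e^*\rangle$ is nonincreasing and starts at no more than $3\sqrt\mu\,r^2$. It drops by at least $\varepsilon\zeta$ at each exceptional index. Hence
$$\#\{\text{exceptional }k\}\le3\varepsilon^{-2}\mu^{-1/2}.\tag{4}$$

*Bounds for $t_k(y^*)$.* For every $k$, Step 4 gives $\|d^k\|_k^2\le6G_k$ and $\|y^*-y^k\|^2\le2G_k/\mu$. Since $M_k\succeq\varepsilon\mu I$,
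$$|t_k(y^*)|\le4\varepsilon^{-1/2}\mu^{-1}.\tag{5}$$

If $k$ is not exceptional, combine (II) and (2) with $\Phi(x^k,y^*)\le\langle y^*,x^k-w^k\rangle+R(x^k,y^*)$. This gives
$$\langle d^k,y^*-y^k\rangle\ge U_k-5\zeta,\qquad U_k=\tfrac12\big(\mu\|z^k-z^*\|^2+\|a^k\|_k^2+\|e^k\|_k^2\big).$$
Moreover, $\mu r^2\le G_k\le3\mu r^2+4U_k$. If $k$ is far, then $U_k\ge\mu r^2/4608$, so $U_k/G_k\ge c_0:=1/13828$. Thus every nonexceptional $k$ satisfies
$$\psi(t_k(y^*))\ge\tfrac{c_0}{40}\mathbf 1_{\{k\text{ far}\}}-5\varepsilon.\tag{6}$$

*An upper bound for the sum.* Let $Z$ be the span of $y^*-\hat y$ and all the vectors $a^k,e^k,d^k$. It is finite-dimensional and invariant under every $M_k$. On $\hat y+Z$ consider the Gaussian measures
$$\pi=N(\hat y,s^2M_0),\qquad\pi'=N(y^*,s^2M_n).$$
The probability measure proportional to $\exp(\sum_{j<k}\psi(t_j))\,\pi$ is log-concave. Its mean is $y^k$, because directions orthogonal to the $d^j$, $j<k$, contribute an independent centered Gaussian factor. Hence $t_k$ has a centered log-concave law under this measure. Lemma 2.6 and induction give
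$$\int\exp\Big(\sum_{k<n}\psi(t_k)\Big)d\pi\le1.$$

Apply Jensen's inequality and the formula for the relative entropy of two Gaussians, using $M_n\preceq M_0$. With determinants taken on $Z$,
$$\sum_k\int\psi(t_k)\,d\pi'\le\int\log\frac{d\pi'}{d\pi}\,d\pi'\le\frac{r^2}{2s^2m_0}+\frac12\log\frac{\det M_0}{\det M_n}.$$
The operator $M_k^{-1/2}(M_k-M_{k+1})M_k^{-1/2}$ is positive semidefinite with trace at most $2\varepsilon$. Therefore $\det M_{k+1}\ge(1-2\varepsilon)\det M_k$, and the last term is at most $2\varepsilon n$.

Under $\pi'$, the variable $t_k$ has mean $t_k(y^*)$ and variance at most $s^2\|d^k\|_k^2/G_k^2\le6\varepsilon^2$. Since $\psi$ is $1$-Lipschitz,
$$\sum_k\psi(t_k(y^*))\le\tfrac12\varepsilon^{-2}\mu^{-3/2}+5\varepsilon n.\tag{7}$$

*Conclusion.* By (4)–(7), the number $n'$ of far, nonexceptional indices satisfies
$$\tfrac{c_0}{40}n'\le10\varepsilon n+13\varepsilon^{-5/2}\mu^{-3/2}\le17\varepsilon n.$$
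So $n'<n/10$, and by (4) fewer than $n/2$ indices are far. Every index that is not far therefore passes the final test. Any index that passes has its point within $r/24$ of a point that is not far, hence within $r/16$ of $z^*$. ∎

**Lemma 3.3.** *In Algorithm 3.1, for $0\le j\le J$,*
$$\|\hat z_j-z_j^*\|\le r_j,\qquad\|z_J^*-\hat z_j\|\le2r_j,\qquad\|\hat z_J-\hat z_j\|\le2r_j.$$

*Proof.* We have $h_0(x)=\frac{\mu_0}2(\|x-\hat x_0\|^2+\|y(x)\|^2)-2\mu_0$, which is negative on $C$. Hence $h_0(x_0^*)\le0$. This is the first bound for $j=0$.

Assume the first bound for some $j<J$. Lemmas 3.1 and 3.2 give $\|\hat z_{j+1}-z_j^*\|\le r_j/16$. Apply Lemma 2.5 to $h_j$ and $h_{j+1}$, and use (2) and (3) for both. It follows that $\frac{\mu_j}2\|z_{j+1}^*-z_j^*\|^2$ is bounded by one of
$$(\Phi_j-\Phi_{j+1})(x_{j+1}^*,y_j^*)\le\tfrac{\mu_j}2\|y_j^*-\hat y_{j+1}\|^2,$$
$$(\Phi_{j+1}-\Phi_j)(x_j^*,y_{j+1}^*)\le\tfrac{\mu_j}2\|x_j^*-\hat x_{j+1}\|^2.$$
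Thus $\|z_{j+1}^*-z_j^*\|\le r_j/16$, and the first bound follows for $j+1$.

Summing gives $\|z_J^*-\hat z_j\|\le\frac{15}{14}r_j$. For $j<J$, adding $r_J\le r_j/8$ gives the last bound. ∎

**Theorem 3.4.** *Under A1 and A2, Algorithm 3.1 returns a $\delta$-solution.*

(i) *In Model L it uses $O(1/\delta)$ calls and $O(1/\delta)$ exact subproblems.*

(ii) *In Model P it uses $O(\delta^{-7/4}\log(1/\delta))$ calls and $O(\delta^{-3/2})$ exact subproblems.*

*Each subproblem asks for $x(g)$, where $g$ is an explicit strongly convex quadratic.*

*Proof.* The counts follow by summing geometric series, since $\mu_j=2^j\mu_0$ and $\mu_0>\delta/10$.

Put $\gamma_0=\mu_0$ and $\gamma_j=\mu_{j-1}$ for $j\ge1$. Since $J\ge3$,
$$\sum_{j=0}^J\gamma_j=1,\qquad\sum_{j=1}^J2\gamma_jr_j\le\tfrac23\mu_0,\qquad r_J\le\tfrac1{32}\mu_0.$$

Write $h=h_J$, $\hat x=\hat x_J$ and $x^*=x_J^*$. Because $\mu_J=1$, we have $h\le g\le h+\frac12\|\cdot-\hat x\|^2$. Apply Lemma 2.5. If $h[x^*](\bar x)\ge g(\bar x)$, strong convexity gives $\bar x=x^*$. Otherwise $g(x^*)-\|\bar x-x^*\|^2\ge h(x^*)$. In both cases $\|\bar x-x^*\|\le r_J$, and so $\|\bar x-\hat x\|\le2r_J$.

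The formula for $y(x)$ gives $Ax^*-w^*=\sum_j\gamma_j(y_J^*-\hat y_j)$. By Lemma 3.3,
$$\nu(\bar x)\le4\mu_0+\tfrac23\mu_0+r_J\le5\mu_0\le\delta.$$

Let $z\in C$. Since $Az\in Q$ and $\operatorname{diam}X\le1$,
$$\begin{aligned}h[\hat x](z)&=\Phi_J(z,y(\hat x))-\tfrac12\|z-\hat x\|^2\\&\le\sum_j\tfrac{\gamma_j}2\big(\|z-\hat x_j\|^2-\|z-\hat x\|^2\big)-2\mu_0\\&\le\sum_j\gamma_j\|\hat x-\hat x_j\|-2\mu_0\le-\tfrac13\mu_0.\end{aligned}$$
Consequently $g[\bar x](z)\le-\frac13\mu_0+2\|\bar x-\hat x\|<0$. This excludes $\min_Xg\ge0$, so $K_g=X\cap\{g\le0\}$. It also shows that $\bar x+\lambda(z-\bar x)\in K_g$ for small $\lambda>0$. Hence $\langle\bar u,z-\bar x\rangle\ge0$. ∎

The lower bound follows the resisting-oracle argument of Nemirovsky [16]; see [19] for proximal oracles. We include the short proof for our two models.

**Theorem 3.5.** *Let $\dim H\ge4k+8$ and $\delta<1/(4k+8)$. In either model, no deterministic method finds a $\delta$-solution of every instance with $k$ calls. This holds even for a fixed known monotone linear $F$, and in Model L for $F=0$.*

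*Proof.* Put $N=k+2$ and split $H=H_1\oplus H_2$ orthogonally, with both dimensions at least $2N$. For orthonormal systems $e_1,\dots,e_N\in H_1$ and $f_1,\dots,f_N\in H_2$, the vectors
$$v_0=\frac{f_1-e_1}{\sqrt2},\qquad v_i=\frac{e_i+f_i-e_{i+1}+f_{i+1}}2\quad(1\le i<N)$$
are orthonormal. Let $A$ be the orthogonal projector onto their span. Put $x^\circ=(2\sqrt N)^{-1}\sum_ie_i$ and $b=Ax^\circ=-v_0/\sqrt{8N}$.

In Model L, let $F=0$ and let $X$ be the ball of radius $1/2$ about $0$ in $H_1$. In Model P, let $X$ be the corresponding ball in $H$, let $C=X\cap\{Ax=b\}$, and let $F=P_{H_2}$. Then $P_C(x)$ is determined by $x$, $Ax$ and $b$. In both models a $\delta$-solution lies in $H_1$ and satisfies $\|Ax-b\|\le\delta$. In Model P, membership in $H_1$ follows by testing with $z=x^\circ$.

Fix $e_1,f_1$, and regard the output as query number $k+1$. After query $j$, choose $e_{j+1},f_{j+1}$ orthogonal to all queries so far and to the earlier $e_i,f_i$. The answer involves only $v_0,\dots,v_j$, so it is consistent with all later choices.

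For an output $x\in H_1$, put $\xi_i=\langle x,e_i\rangle$ and $\xi_0=1/(2\sqrt N)$. Then $\xi_N=0$, and
$$\|Ax-b\|^2\ge\frac14\sum_{i=0}^{N-1}(\xi_i-\xi_{i+1})^2\ge\frac{\xi_0^2}{4N}=\frac1{16N^2}>\delta^2.\qquad∎$$

## 4 ALGORITHM FOR LIPSCHITZ MAPPINGS

We now remove the exact subproblems under the following condition. Its numerical bounds can be arranged by scaling $F$.

**A3.** $F$ is pseudomonotone on $H$, has nonempty bounded closed convex values, and is $1$-Lipschitz in the Hausdorff distance. Also, $\|u\|\le1$ for $x\in X$ and $u\in F(x)$.

Condition A3 implies A1 and A2. An *evaluation* returns the set $F(x)$.

Fix $x_0\in X$, put $\mu=\delta/4$ and $\theta=\mu^5/8$, and define
$$\varphi(x)=\frac{\nu(x)^2}{2\mu}+\frac\mu2\|x-x_0\|^2.$$
On $X$ we have $0\le\varphi\le1/\mu$ and $\|\nabla\varphi\|\le2/\mu$. On $C$ we have $\varphi\le\mu/2$.

For $c\in[-\mu,\mu]$, the function $\varphi-c$ has the form (1) with $p=x_0$ and $q=0$. Put $x_c=x(\varphi-c)$. Since $\varphi(x_c)\le\mu$, the target lies within distance $2$ of $(x_0,0)$.

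Call $c$ *flat* if $\varphi(x_c)\le c$ and some $u\in F(x_c)$ satisfies $\langle u,z-x_c\rangle\ge-\mu$ for all $z\in X$.

If $c$ is not flat, then $x_c$ satisfies (a) or (c) of Lemma 2.4. Hence there are $u\in F(x_c)$ and $t\in[0,1]$ with
$$t(\varphi(x_c)-c)=0,\qquad t\langle u,z-x_c\rangle+(1-t)\big(\varphi[x_c](z)-c\big)\ge0\quad\forall z\in X.\tag{8}$$
In case (a), take $t=0$. In case (c), the two affine functions are never both negative on $X$, and $t$ comes from separation in $\mathbb R^2$.

A *certificate* for $c$ is a triple $x\in X$, $u\in F(x)$, $t\in[0,1]$ such that $\varphi(x)\le2\mu$ and
$$t(\varphi(x)-c)\le\theta^2,\qquad t\langle u,z-x\rangle+(1-t)\big(\varphi[x](z)-c\big)\ge-\theta^2\quad\forall z\in X.\tag{9}$$
By (8) and the Lipschitz bounds, there is an absolute $\kappa>0$ with the following property. If $c$ is not flat, every $x\in X$ within $\kappa\mu\theta^2$ of $x_c$ belongs to a certificate.

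**Algorithm 4.1.** To *test* $c$, start from $(x_0,0)$ with $r=2$. Apply the appropriate procedure repeatedly for $\varphi-c$, dividing $r$ by $16$ each time, until $r\le\kappa\mu\theta^2$. Compute the responses by Lemma 4.1 below. *Accept* $c$ if the first component of the final point belongs to a certificate.

*Step 1.* Test $c=\mu$. If it is accepted, return the pair $(x,u)$ of its certificate.

*Step 2.* Otherwise test $-\mu$, and bisect $[-\mu,\mu]$ to find an accepted $c$ and a rejected $c'$ with $\theta\le c'-c\le2\theta$.

*Step 3.* Return the point $x$ of the certificate for $c$, with an element $u\in F(x)$ maximizing $\min_{z\in X}\langle u,z-x\rangle$.

The next construction averages normalized values of $F$ at nearby points, as in the methods of Goldstein [8] and Konnov [11].

**Lemma 4.1.** *Assume A3. Let $0<\eta\le1$, and let $g$ be a known strongly convex quadratic with $\nabla^2g\preceq(3/\mu)I$. With no calls and $O((\eta^2\mu^3)^{-8})$ evaluations, one can compute a point of $X$ that is an $\eta$-response to $g$ for $h=\varphi-c$ whenever $c$ is not flat.*

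*Proof.* If $\min_Xg\ge0$, return the minimizer, which is $x(g)$. Otherwise put
$$K=X\cap\{g\le0\},\qquad\lambda=\frac{\eta\mu}2,\qquad\omega=\frac{\eta\mu^2}2,\qquad\rho=\frac{\lambda\omega}{16},\qquad N=\lceil16\rho^{-4}\rceil.$$
If an evaluated point $x\in K$ has $0\in F(x)$, return it. It lies in $Y$, so for nonflat $c$ Lemma 2.4 gives $h[x_c](x)\ge h(x_c)\ge0\ge g(x)$.

Given $a\in K$, perform $N$ steps
$$x_1=a,\qquad x_{i+1}=P_{K\cap B(a,\rho)}\big(x_i-\rho v_i/\sqrt N\big),$$
where $v_i$ is a normalized element of $F(x_i)$. Let $\bar v$ be the average of the $v_i$, and put $a^+=P_K(a-\rho\bar v)$. Then $a^+\in B(a,\rho)$. Telescoping $\|x_i-a^+\|^2$ gives
$$\frac1N\sum_i\langle v_i,x_i-a^+\rangle\le\frac\rho{\sqrt N}.$$
Fix $x_K\in S(K)$. Since $\langle v_i,x_i-x_K\rangle\ge0$, we have $\langle\bar v,a^+-x_K\rangle\ge-\rho/\sqrt N$. The projection inequality then yields
$$\|a^+-x_K\|^2\le\|a-x_K\|^2-\|a^+-a\|^2+\tfrac12\rho^4.$$
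Repeat with $a^+$ in place of $a$ until $\|a^+-a\|\le\rho^2$. This takes $O(\rho^{-4})$ rounds. Return $x=a^+$. In the last round,
$$\|x_i-x\|\le2\rho,\qquad\langle\bar v,z-x\rangle\ge-\rho\quad\forall z\in K.\tag{10}$$

Suppose that $c$ is not flat and that both (I) and (II) fail. Then $h[x_c](x)<-\eta$. This excludes (a), so $h(x_c)=0$ and $g[x](x_c)<-\eta$. The Hessian bound gives $x+\lambda(x_c-x)\in K$. By (10),
$$\langle\bar v,x-x_c\rangle\le\rho/\lambda=\omega/16.\tag{11}$$

Take $u,t$ from (8). Since $c$ is not flat, some $z\in X$ has $\langle u,z-x_c\rangle<-\mu$. Also $h[x_c]\le2/\mu$ on $X$. Thus (8) gives $1-t\ge t\mu^2/2$. Applying (8) at $x$ gives $t>0$ and $\langle u,x-x_c\rangle\ge\omega$.

Put $z_i=x_c+\frac\omega4v_i$, and choose $u_i\in F(z_i)$ with $\|u_i-u\|\le\omega/4$. Then
$$\langle u_i,x_i-z_i\rangle\ge\omega-2\rho-\tfrac14\omega-\tfrac5{16}\omega\ge0.$$
Pseudomonotonicity on $H$ gives $\langle v_i,x_i-z_i\rangle\ge0$, that is, $\langle v_i,x_i-x_c\rangle\ge\omega/4$. Averaging gives $\langle\bar v,x-x_c\rangle\ge\omega/4-2\rho\ge\omega/8$. This contradicts (11). ∎

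**Theorem 4.2.** *Under A3, Algorithm 4.1 returns $x\in X$ and $u\in F(x)$ with*
$$\nu(x)\le\delta,\qquad\langle u,z-x\rangle\ge-\delta\quad\forall z\in C.$$
*It uses $\delta^{-O(1)}$ evaluations of $F$. The number of calls is $O(\delta^{-1}\log^2(1/\delta))$ in Model L and $O(\delta^{-7/4}\log^3(1/\delta))$ in Model P.*

*In Model P, one further projection and evaluation give $\bar x\in C$ and $\bar u\in F(\bar x)$ with $\langle\bar u,z-\bar x\rangle\ge-3\delta$ for all $z\in C$.*

*Proof.* There are $O(\log(1/\delta))$ tests, each using $O(\log(1/\delta))$ procedures. Every $g_k$ has Hessian at most $(3/\mu)I$, and every tolerance is at least $\delta^{O(1)}$. The costs of the procedures and of Lemma 4.1 do not depend on flatness. Checking for a certificate needs two calls and one evaluation. This proves the counts.

By Lemmas 3.1, 3.2 and 4.1, every nonflat $c$ is accepted. In particular $-\mu$ is accepted, so the bisection is well defined. Any certificate satisfies $\nu(x)\le2\mu\le\delta$.

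*Case 1: $\mu$ is accepted.* For $z\in C$, (9) gives
$$t\langle u,z-x\rangle\ge(1-t)\mu/2-\theta^2.$$
If $t\le1/2$, the right side is positive. Otherwise $\langle u,z-x\rangle\ge-2\theta^2$. The claim follows in both cases.

*Case 2: the bisection is performed.* Let $(x,u,t)$ be the certificate for $c$, and put $x'=x_{c'}$. The level $c'$ is flat, so $x'$ solves the problem on $X\cap\{\varphi\le c'\}$.

If $t\ge\theta$, then $\varphi(x)\le c+\theta\le c'$, and Lemma 2.2 gives $\langle u,x'-x\rangle\le0$. Thus $t\langle u,x'-x\rangle\le\theta$ for every value of $t$. Strong convexity gives $\varphi[x](x')-c\le2\theta-\frac\mu2\|x'-x\|^2$. Substituting $z=x'$ in (9), we obtain
$$(1-t)\mu\|x'-x\|^2\le8\theta=\mu^5.$$

If $1-t\ge\mu^2$, then $\|x'-x\|\le\mu$. Flatness of $c'$ and A3 give $\tilde u\in F(x)$ with $\langle\tilde u,z-x\rangle\ge-3\mu$ on $X$. If $1-t<\mu^2$, then (9) gives $t\langle u,z-x\rangle\ge-\theta^2-\mu-\mu^3$ on $X$, and again $\langle u,z-x\rangle\ge-3\mu$. So the output of Step 3 has the required property.

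Finally, in Model P take $\bar x=P_C(x)$ and $\bar u\in F(\bar x)$ within $\delta$ of the returned $u$. Each replacement changes the inner product by at most $\delta$. ∎

## 5 CONCLUSIONS

Pseudomonotonicity on a known set surrounding $C$ reduces the number of accesses to $C$ below the order $\delta^{-2}$ of the usual projection methods. With exact ellipsoidal subproblems, upper hemicontinuity is enough. The worst-case deterministic number of calls is then $\Theta(1/\delta)$ for linear equations, the same order as for monotone problems. For Lipschitz mappings that are pseudomonotone on $H$, the upper bounds persist up to logarithms, with tolerance $\delta$ in the inequality and polynomially many evaluations.

These results concern oracle counts. The constants and the polynomial degree are large, and we make no claim about running time. For an arbitrary convex set given by projections, the optimal exponent for $\delta$-solutions lies between $1$ and $7/4$; we have not determined it.

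## REFERENCES

[1] The source paper, on an approximate projection algorithm with Halpern iteration for common solutions of multivalued variational inequality problems and fixed point problems in a real Hilbert space.

[2] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[3] P. N. Anh, T. V. Thang, H. T. C. Thach, Halpern projection methods for solving pseudomonotone multivalued variational inequalities in Hilbert spaces, *Numer. Algorithms* 87 (2021), 335–363.

[4] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, *NeurIPS*, 2018.

[5] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.* 148 (2011), 318–335.

[6] C. D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.* 60 (2015), 277–310.

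[7] N. I. M. Gould, S. Lucidi, M. Roma, Ph. L. Toint, Solving the trust-region subproblem using the Lanczos method, *SIAM J. Optim.* 9 (1999), 504–525.

[8] A. A. Goldstein, Optimization of Lipschitz continuous functions, *Math. Program.* 13 (1977), 14–22.

[9] N. M. Khoa, T. V. Thang, Approximate projection algorithms for solving equilibrium and multivalued variational inequality problems in Hilbert space, *Bull. Korean Math. Soc.* 59 (2022), 1019–1044.

[10] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonom. i Mat. Metody* 12 (1976), 747–756.

[11] I. V. Konnov, *Combined Relaxation Methods for Variational Inequalities*, Springer, 2001.

[12] G. Lan, Y. Ouyang, Mirror-prox sliding methods for solving a class of monotone variational inequalities, preprint, 2021.

[13] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007), 307–358.

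[14] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983 (background on oracle models and the center-of-gravity method).

[15] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* 15 (2004), 229–251.

[16] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992), 153–175.

[17] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[18] K. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh, Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method, *NeurIPS*, 2020.

[19] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *NeurIPS*, 2016.

[20] J. C. Yao, Multi-valued variational inequalities with K-pseudomonotone operators, *J. Optim. Theory Appl.* 83 (1994), 391–403.
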